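# Multi-Link Search in Learning Belief Networks Needs Linear Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Single link search cannot learn pseudo-independent (PI) models, and the usual remedy is to look several links ahead. We determine how far ahead a search may have to look. We construct belief networks over $n$ variables, with bounded degree and a bounded number of values per variable, that defeat greedy search from the empty graph with any lookahead up to $cn$ links. The learned structure is wrong at $\Omega(n)$ nodes, and its score is worse than that of the true structure by $\Omega(n)$ per case. This holds for the penalized entropy, minimal description length and Bayesian metrics, and for databases of up to $2^{cn}$ cases. No further local search can repair the structure without first giving up another $\Omega(n)$ per case. The failure survives every perturbation of the probability tables of a fixed size, so it occurs in faithful models, which contain no full PI submodel. Conversely, when parent sets are bounded, a lookahead proportional to the treewidth of the true network makes the error per variable small, and this order is necessary.

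## 1 INTRODUCTION

Many algorithms for learning a Bayesian network (BN) combine a scoring metric with a search that changes one link at a time [Cooper 92, Lam 94, Heckerman 95]. Xiang, Wong and Cercone [Xiang 96] showed that such algorithms fail on PI models, in which collectively dependent variables look independent in small groups. They recommended multi-link lookahead. Algorithms of this kind were then developed, with the depth of lookahead set by the size of the largest PI submodel [Xiang 97, Hu 97].

Later results suggested that the difficulty is confined to exceptional models. Almost every choice of tables gives a faithful model [Meek 95]. For a faithful model, greedy equivalence search (GES), a single link search over equivalence classes, is correct in the limit of large data [Chickering 02]. That search, however, may pass through dense structures which no realistic database can support. The polynomial version in [Chickering 15] leaves its forward phase unspecified. The finite sample guarantees of [Nandy 18, Zhou 23], mainly for Gaussian models, rest on conditions that keep the intermediate structures sparse.

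The known negative results do not say how much lookahead a sparse faithful model requires. The four-variable example on which hill climbing fails in [Nandy 18] is solved by a constant lookahead. The NP-hardness result of [Chickering 04] uses hidden variables. The results of [Ordyniak 13] concern the time needed to find one multi-link move for an arbitrary score.

In this paper, we show that the required lookahead can be proportional to the number of variables, even for faithful models of bounded degree. With less, greedy search enters a region of wrong structures that is surrounded by a score barrier of linear height. The result needs no complexity assumption and no limit on the number of parents. We also show that treewidth, and not the size of a family or of a full PI submodel, determines the worst-case lookahead needed for a good approximation.

Section 2 defines the metrics and the searches. Section 3 states the main theorem and constructs the models. Section 4 analyzes the searches and proves the bounds in terms of treewidth. Section 5 discusses the scope of the results.

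## 2 TERMINOLOGY

Let $V$ be a set of $n$ discrete variables. A BN $(G,Q)$ consists of a directed acyclic graph (DAG) $G$ over $V$ and a distribution $Q$ that is the product of tables $Q(v|\Pi_v)$, where $\Pi_v$ is the parent set of $v$. The *degree* of $G$ is the largest number of links at a node. An *order* of a DAG is a topological order, and a *prefix* is an initial segment of an order.

Two DAGs are *equivalent* if they have the same d-separations. This holds iff they have the same links and the same v-structures [Verma 90]. Equivalent DAGs are joined by a sequence of single arc reversals that stays in their equivalence class [Chickering 95].

$Q$ is *faithful* to $G$ if each of its conditional independences is a d-separation in $G$. For fixed $G$ and fixed value sets, the unfaithful tables have Lebesgue measure zero [Meek 95]. A *full PI submodel* is a dependent set of at least three variables whose proper subsets are all mutually independent. A faithful model has none, since a node that is d-separated from each member of a set is d-separated from the set.

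An *$\varepsilon$-perturbation* of $(G,P)$ is a BN $(G,Q)$ with tables
$$Q(v|\Pi_v)=(1-\varepsilon)P(v|\Pi_v)+\varepsilon R(v|\Pi_v),$$
where the tables $R$ are arbitrary. Almost every $\varepsilon$-perturbation is strictly positive and faithful.

We write $H_Q$ for entropy under $Q$. The *loss* of a DAG $D$ with parent sets $\Pi_v$ is
$$L(D)=\sum_v H_Q(v|\Pi_v)-H_Q(V).$$
It is the least Kullback-Leibler divergence from $Q$ to a BN with structure $D$.

Given a database of $m$ independent cases, a metric assigns to $D$ a *cost* per case, $C(D)=\sum_v C(v,\Pi_v)$, which the search tries to lower. We consider two kinds of metric.

* **Penalized entropy.** $C(v,S)=\hat H(v|S)+\lambda J/m$. Here $\hat H$ is the empirical entropy and $J$ is the number of free parameters of the table. The penalty $\lambda$ is at least one bit and is $o(m)$. This includes AIC, BIC and minimal description length (MDL). An additional charge of $O(\log n)$ bits per arc does not affect our proofs.
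* **Bayesian.** $C(v,S)=-\frac1m\log g(v,S)$, where $g$ is the marginal likelihood under the K2 prior [Cooper 92], or under the BDeu prior with a fixed equivalent sample size [Heckerman 95].

A *parent limit* may be imposed by giving larger parent sets infinite cost.

An *operation* adds, deletes or reverses one arc. A *greedy step of depth $j$* from $D$ leads to a DAG that is obtained from $D$ by at most $j$ operations, and that costs no more than any DAG obtained from $D$ by adding at most $j$ arcs. Two DAGs are *$j$-near* if they differ in at most $j$ parent sets, or if they have orders that coincide after at most $j$ nodes are deleted.

A *$k$-link lookahead search* has two phases.

1. It starts from the empty graph and takes greedy steps of depths between $1$ and $k$. It continues at least until no single addition lowers the cost.
2. It may then make any number of moves, chosen by any rule, each to a $k$-near DAG. The cost may rise above its value at the end of the first phase, but by no more than a given *tolerance*.

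If the metric gives equivalent DAGs equal cost, the search may also pass to an equivalent DAG at any time. The definition covers hill climbing with $k$-link lookahead and arbitrary tie breaking, and it covers GES. Either may be followed by tabu search, annealing or search over orders, within the tolerance.

## 3 LOCKED MODELS

We show that there are sparse models on which every such search fails.

**Theorem 1** *There are positive constants $c,\varepsilon,d,s$ such that, for infinitely many $n$, some BN $(G,P)$ over $n$ variables, with degree at most $d$ and at most $s$ values per variable, has the following property. Fix a metric from Section 2. Let $Q$ be any $\varepsilon$-perturbation of $P$, and draw $m$ cases from $Q$, where $(\ln n)^2\le m\le 2^{cn}$. With probability tending to one, uniformly in $Q$ and $m$, every $k$-link lookahead search with $k\le cn$ and tolerance at most $cn$ returns a DAG $D$ that satisfies the following.*

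**S1** $C(D)\ge C(G)+cn$.

**S2** *$D$ differs in at least $cn$ parent sets from every DAG equivalent to $G$.*

**S3** *$L(D)\ge cn$, unless some node of $D$ has more than $cn$ parents.*

*Under any parent limit between $d$ and $cn$, the upper bound on $m$ can be dropped.*

The order of $k$ is optimal, since one greedy step of depth $dn$ reaches a cost of at most $C(G)$.

We first describe the idea. The variables are divided into causes $X$ and effects $Y$, and each variable has two independent parts.

The first part is a *lock*. In it, $Y$ can be computed locally from $X$ and $X$ locally from $Y$, but the first direction is worth more. While a small fraction of each side is missing, even large parent sets reveal almost nothing. A good structure must therefore place nearly all of one side first, and it cannot change sides gradually.

The second part is a *lure*, made of PI triples. Each triple can be captured with one link from $Y$ to $X$, or with two links in the true direction. This draws greedy search to the wrong side.

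**Constants.** Let $K\ge2$ be an integer, and put
$$\eta=\frac1{100K},\qquad \theta=\frac{\eta}{4K},\qquad \Delta=\frac{512K}{\eta^3},\qquad \alpha=\frac{\theta}{4\Delta^2},\qquad d=2\Delta^3+1.$$
Let $q>2K\Delta$ be a prime. A *symbol* is an element of the field $\mathbb F_q$, and logarithms are to base $q$ unless marked otherwise. Let $w\ge0$ be an integer, to be chosen later. Constants may depend on $K$ and $w$, but not on the size of the model, which we take to be large.

For each $N=2^i\Delta$ with $i\ge1$, there is a $\Delta$-regular bipartite graph with $N$ vertices on each side and second singular value at most $2\sqrt\Delta$ [Marcus 15]. By the expander mixing lemma, the number of edges between sets $U,U'$ on opposite sides is at most
$$\Delta|U||U'|/N+2\sqrt{\Delta|U||U'|}.\tag{1}$$

Take four layers of $N$ vertices: $X$, the *left gates*, the *right gates*, and $Y$. Join consecutive layers by a copy of this graph, and call the edges *wires*. Wires between gates are *inner*, and the others are *outer*. The variables are $V=X\cup Y$, so $n=2N$. The gates serve only to define the tables. We put $\Lambda=\Delta N$, and note that $n\le\eta\Lambda/2\le0.01\Lambda$.

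**The lock.** Each wire at $X$ carries one symbol, and every other wire carries $K$ symbols. We impose two kinds of constraint.

* The $(K+1)\Delta$ symbols at a left gate are the values, at fixed distinct points, of a polynomial of degree less than $\Delta$.
* The $2K\Delta$ symbols at a right gate are the values, at fixed distinct points, of a polynomial of degree less than $K\Delta$.

The symbols at $X$ are independent and uniform. They determine all the others by interpolation, so the distribution is uniform on the solutions of the constraints. This is a code on an expander in the style of [Tanner 81, Sipser 96].

The lock part of $v$ consists of the $\ell_v$ symbols on its wires, where $\ell_v=\Delta$ on $X$ and $\ell_v=K\Delta$ on $Y$. Interpolation works in both directions. Hence the lock part of any node is a function of the lock parts of the nodes on the other side that are three wires away. The total entropy is $H_{\rm lock}(V)=\Lambda$.

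**The lure.** Divide $X$ into pairs. For a pair $\{x,x'\}$, let $\Gamma(x)=\Gamma(x')$ be the set of nodes of $Y$ that are three wires away from $x$ or $x'$. It has at most $d-1$ members. We distribute independent uniform vectors from $\mathbb F_q^w$ as follows.

* One vector is given to both $x$ and $x'$.
* For each $y\in\Gamma(x)$, one vector is given to $x$, another to $x'$, and their sum to $y$.

The sets $\{x,x'\}$ and $\{x,x',y\}$ are called *blocks*, and $M$ denotes their number. The entropy $H_{\rm lure}(v|S)$ is $w$ times the number of blocks that contain $v$ and are not contained in $S\cup\{v\}$.

A DAG *captures* a block if one member has all the other members as parents. By acyclicity, at most one member can do so. If $D$ captures ${\rm cap}(D)$ blocks, then
$$\sum_v H_{\rm lure}(v|\Pi_v)-H_{\rm lure}(V)=w\,(M-{\rm cap}(D)).\tag{2}$$

**The model.** The value of $v$ consists of its lock part and its lure part. It has $r_v\le r=K\Delta+wd$ symbols. The resulting distribution $P$ is a *locked model*, and $H_P=H_{\rm lock}+H_{\rm lure}$.

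Let $G$ have one arc within each pair, and an arc $x\to y$ whenever $y\in\Gamma(x)$. Distinct pairs are independent, and each $y$ is a fixed linear function of its parents. So $(G,P)$ is a BN of degree at most $d$. In $G$, every ancestor of a node is a parent of it.

The next lemma is the main property of the lock. The closure step in its proof is a device familiar from proof complexity [Alekhnovich 01].

**Lemma 2** *Let $T\subseteq V$ contain at most $(1-\eta)N$ nodes of each of $X$ and $Y$. There are numbers $e_v\ge0$ with $\sum_{v\in T}e_v\le\eta\Lambda$ such that*
$$H_{\rm lock}(v|S)\ge \ell_v-e_v$$
*whenever $v\in T$, $S\subseteq T\setminus\{v\}$ and $|S|+1\le\alpha N$.*

Proof:

By (1), a set $U$ of at most $\theta N/2$ gates spans at most
$$\Delta|U|^2/(4N)+\sqrt\Delta\,|U|\le\theta\Delta|U|/4\tag{3}$$
inner wires.

Call a gate *crowded* if more than $(1-\eta/2)\Delta$ of its outer wires lead to $T$. If $U$ is the set of crowded gates in one layer, then (1) gives $\eta\Delta|U|/2\le2\sqrt{\Delta|U|N}$. So the set $E_0$ of all crowded gates has size at most $32N/(\eta^2\Delta)=\theta N/4$.

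Starting from $E_0$, repeatedly add a gate that has at least $\theta\Delta$ inner wires to the current set. Call the final set $E$. If $E_0$ is empty, so is $E$. Otherwise $|E_0|$ additions would give a set of size $2|E_0|$ spanning at least $\theta\Delta|E_0|$ wires, contrary to (3). Hence $|E|\le\theta N/2$. Let $e_v$ be the number of symbols on wires from $v$ to $E$. Then $\sum e_v\le K\Delta|E|\le\eta\Lambda$.

Consider a linear form in the lock symbols of $S\cup\{v\}$ that vanishes on every solution. The solution space is the intersection of the spaces defined by the gates. So the form is a sum $\sum_g\varphi_g$, where $\varphi_g$ involves only symbols at gate $g$ and vanishes under the constraint of $g$. Call $g$ *active* if $\varphi_g\ne0$. We make three observations.

* An outer symbol belongs to one gate, so $\varphi_g$ involves outer wires only to $S\cup\{v\}$.
* An inner symbol must cancel, so an inner wire involved in $\varphi_g$ leads to another active gate.
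* By interpolation, an active left gate involves more than $\Delta$ symbols, and an active right gate more than $K\Delta$.

An active right gate thus involves an outer wire and is adjacent to $S\cup\{v\}$. An active left gate involves an inner wire and is adjacent to an active right gate. So there are at most $2\Delta^2\alpha N=\theta N/2$ active gates.

Let $g\notin E$ be active. It is not crowded, so it involves at most $(1-\eta/2)\Delta$ outer wires. By the third observation, it involves more than $\eta\Delta/(2K)=2\theta\Delta$ inner wires. Fewer than $\theta\Delta$ of them lead to $E$. So each active gate outside $E$ has more than $\theta\Delta$ active neighbors outside $E$. By (3), there are no such gates.

It follows that no linear relation among the symbols of $S\cup\{v\}$ involves any of the $\ell_v-e_v$ symbols on wires from $v$ to gates outside $E$. These symbols are therefore jointly uniform given the lock parts of $S$. □

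For $T=\{v\}$ no gate is crowded, so the proof also shows that each single variable is uniform under $P$.

Next we show that a perturbation can lower a conditional entropy no more than revealing a sparse random set of variables would. The bound does not deteriorate as the parent set grows.

**Lemma 3** *Let $Q$ be an $\varepsilon$-perturbation of $P$. There is a random set $A\subseteq V$, containing each node with probability at most $(d+1)^2\varepsilon$, such that for all $v$ and $S$,*
$$H_Q(v|S)\ge \mathbb E_A\,H_P(v|S\cup A).$$
*The marginals of $P$ and $Q$ on any set $U$ are within total variation distance $(d+1)^2\varepsilon|U|$.*

Proof:

Draw $Z$ from $P$. Independently, mark each node with probability $\varepsilon$. Let $B$ consist of the marked nodes and their descendants, and let $A$ consist of $B$ and its parents. Each node of $A$ is within distance two of a marked node, which gives the probability bound.

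Put $Z'=Z$ outside $B$. Visit the nodes of $B$ in an order of $G$, and draw each afresh given its parents in $Z'$. Use the table $R$ at marked nodes and the table $P$ elsewhere. The set $V\setminus B$ is closed under taking parents. So, given the marks, $Z'$ follows the BN with tables $R$ at the marked nodes and $P$ at the others. Averaging over the marks shows that $Z'$ has distribution $Q$. This proves the last claim.

Now fix the marks. Then $Z'_S$ is a function of $Z_{S\cup A}$ and of randomness independent of $Z$. If $v\notin A$, then $Z'_v=Z_v$, so its entropy given $Z'_S$ is at least $H_P(v|S\cup A)$. If $v\in A$, that bound is zero. Conditioning on the marks can only lower entropy, and the first claim follows. □

We take $\varepsilon$ so small, independently of $N$, that no value of a variable has probability above $1/2$ under $Q$, and
$$|H_Q(v|S)-H_P(v|S)|\le1\quad\text{for }|S|\le d,\tag{4}$$
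$$H_Q(v|S)\ge H_{\rm lure}(v|S)-1\quad\text{for all }S.\tag{5}$$
Inequality (4) follows from the continuity of entropy on a bounded number of values. Inequality (5) follows from Lemma 3, because $H_{\rm lure}(v|S\cup A)=H_{\rm lure}(v|S)$ unless $A$ contains $v$ or one of its neighbors in $G$. Summing (4) over the families of $G$ gives $|H_Q(V)-H_P(V)|\le n$.

Call $S$ *large* if $|S|+1>\alpha N/2$. The databases in Theorem 1 are too small to make use of a large parent set. We therefore define $h(v,S)=r_v$ for large $S$, and $h(v,S)=H_Q(v|S)$ otherwise. Put
$$L^*(D)=\sum_v h(v,\Pi_v)-H_Q(V).$$
Note that $H_Q(v|S)\le h(v,S)\le r_v$.

**Proposition 4** *If $\varepsilon$ is a sufficiently small constant, the following holds. Suppose a prefix of an order of $D$ contains $a$ nodes of $X$ and $b$ nodes of $Y$, where $a,b\le(1-2\eta)N$. Then*
$$L^*(D)\ge\Delta(a+Kb-N)-2\eta\Lambda.$$

Proof:

Let $T$ be the prefix. For a set $A$, put $h_A(v)=r_v$ if $\Pi_v$ is large, and $h_A(v)=H_P(v|\Pi_v\cup A)$ otherwise. By Lemma 3, $h(v,\Pi_v)\ge\mathbb E_A h_A(v)$. Each $h_A(v)$ is the sum of a lock term and a lure term. For large $\Pi_v$ these terms take their greatest possible values.

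Suppose $|A|\le\alpha N/2$. Apply Lemma 2 to $T\cup A$, with $v\in T\setminus A$ and $S=\Pi_v\cup A$ whenever $\Pi_v$ is not large. The lock terms sum to at least
$$\Delta(a+Kb)-\eta\Lambda-r|A|.$$
By the chain rule, the lure terms sum to at least $H_{\rm lure}(V|A)\ge H_{\rm lure}(V)-r|A|$. Since $H_P(V)=\Lambda+H_{\rm lure}(V)$,
$$\sum_v h_A(v)\ge H_P(V)+\Delta(a+Kb-N)-\eta\Lambda-2r|A|.$$

We have $\mathbb E|A|=O(\varepsilon N)$. By Markov's inequality, $|A|>\alpha N/2$ has probability $O(\varepsilon)$. All the sums are $O(N)$, so averaging over $A$ loses $O(\varepsilon N)$. This is at most $\eta\Lambda/2$ for small $\varepsilon$. Finally, $H_Q(V)\le H_P(V)+\eta\Lambda/2$. □

## 4 BEHAVIOR OF SEARCH PROCEDURES

In this section, $Q$ is an $\varepsilon$-perturbation of a locked model. To separate the search from the sampling, we first work under the following assumption. It is verified in Section 4.3.

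**Assumption 1** *$C(v,S)\ge h(v,S)-1$ for all $v$ and $S$, and $C(v,S)\le H_Q(v|S)+1$ whenever $|S|\le d$.*

### 4.1 ARBITRARY LOCAL MOVES

Let $\rho=\lfloor(1-3\eta)N\rfloor$. Call an ordering of $V$ *backward* if its $\rho$th node of $Y$ precedes its $\rho$th node of $X$. We show that good structures with a backward order are cut off from all other good structures. The argument is in the spirit of the overlap gap method [Gamarnik 21].

**Lemma 5** *Suppose $D$ has a backward order. Then $L^*(D)\ge(K-1.1)\Lambda$. If also $L^*(D)<(K-0.1)\Lambda$, then every order of $D$ is backward, and remains so when at most $\eta N$ nodes are relocated.*

Proof:

Apply Proposition 4 to the prefix that ends at the $\rho$th node of $Y$. It has $a<\rho$ and $b=\rho\ge(1-4\eta)N$. This gives the first claim.

Let $\sigma$ be a backward order of $D$. Suppose that relocating a set $W$ of at most $\eta N$ nodes gives an ordering that is not backward. We can pass from one to the other by swaps of adjacent nodes, each involving a node of $W$. One of these swaps exchanges the $\rho$th node of $X$ with the $\rho$th node of $Y$. At that moment some prefix has exactly $\rho$ nodes of each side.

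That prefix agrees outside $W$ with a prefix of $\sigma$. The latter therefore has $(1-5\eta)N\le a,b\le(1-2\eta)N$. By Proposition 4,
$$L^*(D)\ge\bigl(K-5\eta(K+1)-2\eta\bigr)\Lambda\ge(K-0.1)\Lambda,$$
a contradiction.

So every backward order of $D$ stays backward under such relocations, and in particular under one swap. Any two orders of $D$ are connected by adjacent swaps through orders of $D$. Hence all of them are backward. □

Call $D$ *trapped* if it has a backward order and $C(D)\le H_Q(V)+(K-0.2)\Lambda$. Let $\kappa=\min(\eta,\,0.05\Delta/r)$.

**Proposition 6** *Let Assumption 1 hold. If $D$ is trapped, $D'$ is $\kappa N$-near $D$, and $C(D')\le H_Q(V)+(K-0.2)\Lambda$, then $D'$ is trapped.*

Proof:

By Assumption 1, $L^*(D)\le(K-0.2)\Lambda+n\le(K-0.19)\Lambda$. If $D$ and $D'$ have orders that coincide after at most $\kappa N$ deletions, Lemma 5 applies directly.

Otherwise they differ in at most $\kappa N$ parent sets. Empty these parent sets to obtain a common subgraph $D_0$. Then
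$$L^*(D_0)\le L^*(D)+r\kappa N\le(K-0.14)\Lambda.$$
The backward order of $D$ is an order of $D_0$. By Lemma 5, all orders of $D_0$ are backward. These include the orders of $D'$. □

Call a graph *tidy* if each of its arcs either lies within a pair, or has the form $y\to x$, where $y\in\Gamma(x)$ and the graph also contains the arc $x'\to x$ from the partner of $x$. A tidy graph is acyclic, and its parent sets have size at most $d$. It captures exactly one block per arc. Call it *complete* if it has $M$ arcs. An incomplete tidy DAG can always be extended by one arc to a tidy DAG.

A complete tidy DAG $D^*$ has an order with all of $Y$ first. It captures every block. In one node of each pair, the parents determine the lock part, so the lock entropies of its families sum to at most $K\Lambda+\Lambda/2$. By (2), (4) and Assumption 1,
$$C(D^*)\le H_Q(V)+(K-0.5)\Lambda+3n\le H_Q(V)+(K-0.47)\Lambda.\tag{6}$$
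Thus $D^*$ is trapped.

### 4.2 GREEDY MULTI-LINK SEARCH

We now show that greedy search enters the trap at every depth of lookahead up to a linear bound. We write $|D|$ for the number of arcs of $D$, and take
$$w>2(d+3)(K\Delta+4).$$

By (4), (5) and Assumption 1, we have $C(v,S)\ge H_{\rm lure}(v|S)-2$ for all $S$. For $|S|\le d$ we also have $C(v,S)\le H_{\rm lure}(v|S)+K\Delta+2$. So if $D^*$ is tidy, and a DAG $D'$ differs from it in $f$ parent sets, then (2) gives
$$C(D')-C(D^*)\ge w\bigl(|D^*|-{\rm cap}(D')\bigr)-f\,(K\Delta+4).\tag{7}$$

**Lemma 7** *Let Assumption 1 hold. If $D$ is tidy and $|D|+j\le M$, then every greedy step of depth $j$ from $D$ leads to a tidy DAG with $|D|+j$ arcs.*

Proof:

Let the step lead to $D'$. Let $D_0$ be the largest tidy subgraph of $D'$. Let $a$ count the arcs of $D'$ outside $D_0$, and let $b$ count the arcs of $D$ missing from $D'$. Each missing arc uses an operation that creates no new link, so $|D'|\le|D|+j-b$. Hence
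$$e=|D|+j-|D_0|\ge a+b.$$
If $e=0$ we are done. Suppose $e\ge1$. We shall find a better step that differs from $D'$ in only $O(e)$ parent sets.

A block that $D'$ captures at a node of $X$ corresponds to one arc of $D_0$. A block captured at a node of $Y$ uses two arcs outside $D_0$, and distinct blocks use distinct arcs. So
$${\rm cap}(D')\le|D_0|+a/2\le|D|+j-e/2.$$

Form a tidy DAG $D_1$ pair by pair. If $D'$ retains every arc of $D$ whose head is in the pair, use the arcs of $D_0$ with head in the pair. Otherwise use those of $D$. The second case occurs for at most $b$ pairs.

The DAG $D_1$ contains $D$. Its other arcs are new arcs of $D'$, so there are at most $j$ of them. Also $|D_1|\ge|D_0|-bd$. Extend $D_1$ to a tidy DAG $D^*$ with exactly $|D|+j$ arcs. This takes at most $e+bd\le e(d+1)$ further arcs.

The number of parent sets in which $D'$ and $D^*$ differ is at most $a+2b+e(d+1)\le e(d+3)$. By (7),
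$$C(D')-C(D^*)\ge we/2-e(d+3)(K\Delta+4)>0.$$
But $D^*$ is obtained from $D$ by adding $j$ arcs, so the step was not greedy. □

**Proposition 8** *Let Assumption 1 hold. Every $k$-link lookahead search with $k\le\kappa N/3$ and tolerance at most $\Lambda/4$ returns a trapped DAG.*

Proof:

The empty graph is tidy. A DAG equivalent to a tidy DAG is tidy, because each arc $y\to x$ lies in a v-structure $y\to x\leftarrow x'$. The first phase cannot end at an incomplete tidy DAG, since by (7) a tidy addition lowers the cost.

By Lemma 7, the search therefore passes through larger and larger tidy DAGs, until it takes a step of depth $j$ from a tidy $D$ with $|D|+j\ge M$. Let $D'$ be the result, and let $D^*$ be a complete tidy extension of $D$. Since the step is greedy, $C(D')\le C(D^*)$. The two DAGs differ in at most $3j$ parent sets. By (6) and Proposition 6, $D'$ is trapped.

Later greedy steps do not raise the cost, and each changes at most $2k$ parent sets. A passage to an equivalent DAG splits into single reversals at constant cost. In the second phase the cost stays at most $H_Q(V)+(K-0.22)\Lambda$. So Proposition 6 applies to every later move. □

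### 4.3 THE ENTROPY, MDL AND BAYESIAN METRICS

We now remove Assumption 1. The first part of the proof is the no-hypercompression argument of coding theory [Grünwald 07].

**Lemma 9** *There is $c>0$ such that, for each metric of Section 2 and $(\ln n)^2\le m\le2^{cn}$, Assumption 1 fails with probability at most $e^{-\Omega(m)}$, uniformly in $Q$. Under a parent limit between $d$ and $cn$, this holds for all $m\ge(\ln n)^2$.*

Proof:

Let $t=\lceil2(d+1)^2\log_2m\rceil$. If $c$ is small and $m\le2^{cn}$, no set of size at most $t$ is large. Since $\ln n\le\sqrt m$, the number of pairs $(v,S)$ with $|S|\le t$ is $e^{o(m)}$. We may therefore discard an event of probability $e^{-\Omega(m)}$ for each such pair.

*Sets with $|S|\le t$.* Fix the data on $S$, and sum over all possible columns of data for $v$. We claim that
$$\sum q^{-mC(v,S)}\le2^m.\tag{8}$$
For a Bayesian metric the sum is $1$. For penalized entropy, the columns with a given table of counts contribute at most $1$ to $\sum q^{-m\hat H(v|S)}$. There are at most $\binom{m+J}{J}\le2^{m+J}$ such tables. The penalty contributes a factor of at most $2^{-J}$, which proves (8).

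Let $\xi=-\log Q(v|S)$, evaluated at a case, and let $\bar\xi$ be its average over the database. By (8), the expectation of $q^{m(\bar\xi-C(v,S))}$ is at most $2^m$. So, except with probability $2^{-m}$,
$$C(v,S)\ge\bar\xi-\log4\ge\bar\xi-1/2.$$
The variable $\xi$ is nonnegative, has mean $H_Q(v|S)$, and satisfies $\Pr(\xi>r+z)\le q^{-z}$. By Bernstein's inequality, $|\bar\xi-H_Q(v|S)|\le1/2$ except with probability $e^{-\Omega(m)}$. This gives the lower bound in Assumption 1.

If $|S|\le d$, the table has bounded size. Then $C(v,S)\le\hat H(v|S)+o(1)$ for every database, by Stirling's formula in the Bayesian case. Since $\hat H(v|S)\le\bar\xi$, the upper bound follows.

*Sets with $|S|>t$.* It suffices to show that $C(v,S)\ge r_v-1$. For penalized entropy, $J\ge2^t\ge m^2$, and the penalty alone is enough.

For a Bayesian metric, $g(v,S)$ is the product of the predictive probabilities of the successive cases. A case whose configuration on $S$ has not occurred before contributes $q^{-r_v}$. So it suffices that at most $m/r$ cases repeat an earlier configuration. Enlarging $S$ cannot create repetitions, so we need only check sets of size exactly $t$.

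Such a set contains at least $t/(d+1)^2$ nodes at mutual distance more than two in $G$. They have disjoint ancestral sets and are therefore independent. Hence each configuration has probability at most $m^{-2}$. Given the earlier cases, each case is a repetition with probability at most $1/m$. The probability of more than $m/r$ repetitions is at most $2^mm^{-m/r}=e^{-\Omega(m)}$.

Finally, suppose there is a parent limit and $m>2^{cn}$. No permitted set is large, and there are at most $n2^n=e^{o(m)}$ pairs $(v,S)$. The first argument then applies to all permitted sets. □

Proof of Theorem 1:

Take $K=2$, $w$ as in Section 4.2, and $s=q^r$. By Lemma 9 and Proposition 8, the output $D$ is trapped with probability tending to one. By Lemma 5, $L^*(D)\ge0.9\Lambda$.

Assumption 1 gives $C(D)-C(G)\ge L^*(D)-2n$, which proves S1. A DAG equivalent to $G$ has degree at most $d$ and has $L^*=0$. Changing one parent set changes $L^*$ by at most $r$, which proves S2. If no parent set of $D$ is large, then $L(D)=L^*(D)$, which proves S3. □

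### 4.4 THE PC ALGORITHM

One might suspect that the search fails because some low order dependence is too weak to detect. The next result excludes this explanation.

**Proposition 10** *There is $\delta>0$, independent of $n$, such that each model in Theorem 1 has a strictly positive, faithful $\varepsilon$-perturbation with the following property. Whenever $|S|\le d$ and $S$ does not d-separate $v$ from $v'$, the conditional mutual information $I_Q(v;v'|S)$ is at least $\delta$.*

Proof:

Choose the tables $R$ independently and uniformly. Given $v,v',S$, consider the subgraph of $G$ induced by these nodes and their ancestors. Let $U$ be its component containing $v$. An active path lies in this subgraph. So $v'\in U$, and $v,v'$ are d-connected within $U$ given $S\cap U$. Distinct components are independent, so
$$I_Q(v;v'|S)=I_Q(v;v'|S\cap U).$$
This quantity depends only on the tables in $U$, and it is almost surely positive [Meek 95].

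The sets $U$ are connected and of bounded size. So the configurations $(U,v,v',S\cap U)$, with their tables under $P$, fall into a bounded number of isomorphism types. The probability that one configuration has information below $\delta$ thus tends to zero with $\delta$, uniformly in $n$. Each configuration shares tables with a bounded number of others.

The Lovász local lemma [Alon 16] states that events of probability at most $1/(4b)$, each independent of all but $b$ of the others, can all be avoided with positive probability. It applies for a small constant $\delta$. Positivity and faithfulness hold almost surely. □

For these models, $O(\log n)$ cases suffice to decide all independence tests of order at most $d$ correctly, by Hoeffding's inequality and a union bound. The PC algorithm [Spirtes 91] then recovers the equivalence class of $G$. The information is in the database, and the failure is due to the search alone.

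### 4.5 LOOKAHEAD AND TREEWIDTH

Finally, we ask when lookahead does succeed. We use the exact entropy metric $C(v,S)=H_Q(v|S)$ with a parent limit $p$. A DAG within the limit is *$k$-optimal* if no DAG obtained from it by at most $k$ operations costs less. The treewidth of a DAG is that of its undirected links. The loss $L(\emptyset)$ of the empty graph measures the total dependence in the model.

**Theorem 11**

*(a) Let $(G,Q)$ be any BN with degree at most $d$, at most $s$ values per variable, and treewidth at most $\tau$. If $p\ge d$ and $k\ge2p$, then every $k$-optimal DAG $D$ satisfies*
$$\frac{L(D)}n\le\frac{(d+1)(\tau+1)\log s}{\lfloor k/(2p)\rfloor}.$$

*(b) For every $\gamma>0$ there are positive constants $d,s,c$ with the following property. For every large $\tau$ and every $p$ between $d$ and $c\tau$, there are arbitrarily large faithful BNs as in (a) that have a $c\tau$-optimal DAG $D$ with*
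$$L(D)\ge cn\qquad\text{and}\qquad L(D)\ge(1-\gamma)L(\emptyset).$$

Part (a) follows the separator argument used for local search in [Mustafa 10, Chan 12].

Proof:

(a) Let $t=\lfloor k/(2p)\rfloor$, and root a tree decomposition of $G$. While more than $t$ nodes remain, choose a lowest bag whose subtree contains more than $t$ remaining nodes. Delete the nodes of this bag, and set aside the other nodes of the subtree. In all, at most $(\tau+1)n/t$ nodes are deleted.

Let $G'$ be $G$ without the arcs at the deleted nodes. Its components have at most $t$ nodes, and $L(G')\le(d+1)(\tau+1)(n/t)\log s$.

For a component $U$ of $G'$, modify $D$ by giving the nodes of $U$ their parent sets in $G'$. No arc then enters $U$ from outside, so the result is acyclic. The change takes at most $2pt\le k$ operations, so it does not lower the cost. Thus the families of $U$ cost no more in $D$ than in $G'$. Summing over the components gives $L(D)\le L(G')$.

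(b) Take $K\ge\max(2,2/\gamma)$, $w=0$, and $N$ with $\tau/2<2N\le\tau$. Take a faithful perturbation of this locked model. Assumption 1 holds for small $c$, because no permitted parent set is large.

Start from a complete tidy DAG, and make improving moves of at most $c\tau$ operations until none remains. By (6) and Proposition 6, the final DAG $D$ is trapped. Hence $L(D)\ge(K-1.1)\Lambda$. On the other hand,
$$L(\emptyset)\le(K+1)\Lambda-H_Q(V)\le(K+0.01)\Lambda.$$
Both inequalities follow.

To obtain arbitrarily large models, take independent copies of the model and of $D$. Arcs between copies can be removed from any competing DAG without changing its cost. So the union is still $c\tau$-optimal. □

For fixed $d$, $s$ and $p$ as in (b), the worst loss per variable is thus bounded away from zero when $k/\tau$ is small, and tends to zero as $k/\tau$ grows.

## 5 REMARKS

We have shown that multi-link lookahead is not a general remedy for the failure identified in [Xiang 96]. A single PI submodel of fixed size can be found by a fixed lookahead, and a generic perturbation removes it. Many overlapping ones can create a barrier that outlasts the perturbation and requires linear lookahead to cross. By Theorem 11, a lookahead well below the treewidth does not even guarantee that a local optimum captures a fixed fraction of the dependence in the domain.

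Knowing the true links does not help. Lemma 7 and Proposition 8 compare a step only with tidy additions, and every tidy arc is a link of $G$. Theorem 1 therefore also holds for hybrid methods that restrict additions to a candidate set containing the true links. What can help is a method that is not bound to improve the total score. PC is one example, and the variant of GES in [Chickering 20], which scores operators by low order statistics, also lies outside our theorem.

The results have limits. The constants are very large and the variables are not binary, so nothing is implied about how often such barriers occur in practice. Theorem 1 concerns searches that begin at the empty graph. It covers restarts that alter a small linear number of parent sets and stay within the tolerance, but not restarts from an independent random DAG. We leave open whether such restarts can be defeated as well, and whether a linear barrier exists for binary variables with two or three parents.

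## References

[Alekhnovich 01] M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: non-binomial case. *FOCS*, 2001.

[Alon 16] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[Chan 12] T. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete and Computational Geometry* 48, 2012.

[Chickering 95] D. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[Chickering 02] D. Chickering. Optimal structure identification with greedy search. *JMLR* 3, 2002.

[Chickering 04] D. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5, 2004.

[Chickering 15] D. Chickering and C. Meek. Selective greedy equivalence search. *UAI*, 2015. arXiv:1506.02113.

[Chickering 20] D. Chickering. Statistically efficient greedy equivalence search. *UAI*, 2020.

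[Cooper 92] G. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9, 1992.

[Gamarnik 21] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *PNAS* 118, 2021.

[Grünwald 07] P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

[Heckerman 95] D. Heckerman, D. Geiger and D. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning* 20, 1995.

[Hu 97] J. Hu and Y. Xiang. Learning belief networks in domains with recursively embedded pseudo independent submodels. *UAI*, 1997. arXiv:1302.1549.

[Lam 94] W. Lam and F. Bacchus. Learning Bayesian belief networks: an approach based on the MDL principle. *Computational Intelligence* 10, 1994.

[Marcus 15] A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182, 2015.

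[Meek 95] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995. arXiv:1302.4973.

[Mustafa 10] N. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete and Computational Geometry* 44, 2010.

[Nandy 18] P. Nandy, A. Hauser and M. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics* 46, 2018. arXiv:1507.02608.

[Ordyniak 13] S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *JAIR* 46, 2013.

[Sipser 96] M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory* 42, 1996.

[Spirtes 91] P. Spirtes and C. Glymour. An algorithm for fast recovery of sparse causal graphs. *Social Science Computer Review* 9, 1991.

[Tanner 81] R. Tanner. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory* 27, 1981.

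[Verma 90] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[Xiang 96] Y. Xiang, S.K.M. Wong and N. Cercone. Critical remarks on single link search in learning belief networks. *UAI*, 1996.

[Xiang 97] Y. Xiang, S.K.M. Wong and N. Cercone. A "microscopic" study of minimum entropy search in learning decomposable Markov networks. *Machine Learning* 26, 1997.

[Zhou 23] Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics* 51, 2023. arXiv:2101.04084.
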